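# UNIVERSALITY OF THE ACCUMULATION SETS OF DESCENT ALGORITHMS FOR POLYNOMIAL OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The usual convergence theorem for an iterative optimal control algorithm is a statement about accumulation points. Williamson and Polak [16] gave such statements a sound basis by passing to relaxed controls. A uniformly bounded sequence of controls always has relaxed accumulation points, and for the algorithms they studied each of these satisfies an optimality condition. Their theory leaves open whether the sequence converges and, if it does not, what its set of accumulation points can be.

In nonlinear programming this question has a satisfactory answer. A descent method can spiral forever on a merely smooth cost [6], [1]; see [4] for the conditional gradient method. With polynomial data, however, the Łojasiewicz inequality forces bounded gradient, gradient projection and proximal sequences to converge [1], [2], and the error is bounded by a negative power of the iteration count [7]. The argument extends to function spaces when the Hessian is Fredholm [14], and Scagliotti [13] has applied it to analytic control-linear systems with a quadratic control penalty. Without such structure the inequality can fail [8].

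The earlier result closest to ours is due to Park and Pego [11], who found nonconvergent orbits of a nonlocal gradient flow with a cubic nonlinearity. Their limit sets are one dimensional, and they stress that their orbits are highly unstable. One might therefore still hope that, with polynomial data, optimal control algorithms converge in the relaxed sense from most starting controls.

This paper shows that no such theorem is possible. For every $k$ we construct one problem, with rational polynomial data, a cube as control set and a Hamiltonian convex in the control, which has the following property.

*Let $K$ be any nonempty compact connected set of relaxed controls with values in $[-1,1]^k$. Then for a suitable initial state, and for all starting controls in a nonempty open set, the first $k$ components of the iterates have exactly $K$ as their set of accumulation points, while the other components tend to zero in $L_2$.*

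The same problem and initial state serve for the strong variations algorithm of Mayne and Polak [10], the conditional gradient method with short steps, and every method satisfying the conditions of Attouch, Bolte and Svaiter [2]. They also serve for the gradient method with small steps when the control constraint is removed. Only the open set depends on the constants of the method. When the steps tend to zero, an accumulation set is necessarily compact and connected, so these two properties are all that can be asserted in general.

On the same problem the iterates can also converge more slowly than any given rate. On a second polynomial problem it is undecidable whether they converge, given a rational initial state and a rational step function as starting control.

Our problems are degenerate by design and the open sets are small. We do not claim that the behavior survives perturbation of the coefficients or of the initial state.

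The construction rests on a difference between the two settings. A bounded curve defined by polynomial equations in finitely many variables has finite length. In contrast, the polynomial equation $ru(t)=\iota\int_0^tu+r$, where $\iota^2=-1$, defines the curve of controls $u(t)=e^{\iota t/r}$, $0<r\le1$, which is bounded and infinitely long. We turn such curves into valleys that a descent algorithm cannot leave. The winding valley goes back to Curry [6], and the penalization of a differential equation to Balakrishnan [3]. To shape the valley we use the universal differential equation of Bournez and Pouly [5]. For undecidability we use Matiyasevich's theorem [9] and a device of Richardson [12].

Sections 2 and 3 describe the problems and the algorithms. Section 4 contains the trapping theorem, and Sections 5 and 6 apply it. Appendix A shows that the problems can be made linear in the state, and Appendix B constructs a differential equation needed in Section 5.

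## 2. Polynomial Problems and Relaxed Controls

With $T\triangleq[0,1]$, we consider problems of the form

$$\min J(u)\triangleq h(x(1)),\tag{1}$$

subject to

$$\dot x(t)=f(x(t),u(t),t),\qquad x(0)=\xi,\qquad u(t)\in U\triangleq[-2,2]^m .\tag{2}$$

Let $G$ be the set of measurable functions $u:T\to U$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L_2$, and $[y]_k$ for the first $k$ components of a vector $y$.

For $u\in G$, let $\lambda$ solve $-\dot\lambda=f_x^T\lambda$, $\lambda(1)=\nabla h(x(1))$, and put $H_u(t,e)\triangleq\lambda(t)^Tf(x(t),e,t)$. The $L_2$ gradient of $J$ is $\nabla J(u)(t)=\nabla_eH_u(t,u(t))$. The optimality function of [10], [16] is

$$\theta(u)\triangleq\int_0^1\min_{e\in U}\,[H_u(t,e)-H_u(t,u(t))]\,dt\le0 .\tag{3}$$

It vanishes exactly when $u$ satisfies the minimum principle.

**Definition 1:** The pair $(f,h)$ is a *polynomial problem* if

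(i) $f$ and $h$ are polynomials with rational coefficients;

(ii) each component $f_j$ depends only on $x_1,\dots,x_{j-1},u,t$;

(iii) $H_u(t,\cdot)$ is convex for all $\xi$, $u$ and $t$.

The initial state $\xi$ is specified separately.

By (ii), states and multipliers are obtained by successive integrations. They are therefore bounded, and are Lipschitz functions of $u\in G$ in the $L_1$ norm. Hence $\nabla J$ has a Lipschitz constant $\Lambda>0$ on $G$ in the $L_2$ norm, uniformly for bounded $\xi$. By (iii),

$$|\theta(u)|\le g(u)\triangleq\max_{u'\in G}\langle\nabla J(u),u-u'\rangle .\tag{4}$$

**Definition 2:** Let $S$ be the set of *relaxed controls*, that is, of measurable maps $\mathbf u$ from $T$ into the probability measures on $U$. Let $S_k$ consist of those concentrated on $[-1,1]^k\times\{0\}$. Put

$$d(\mathbf u,\mathbf u')\triangleq\sup\left|\int_0^t\!\!\int\varphi\;d\big(\mathbf u(\tau)-\mathbf u'(\tau)\big)\,d\tau\right|,\tag{5}$$

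where the supremum is over $t\in T$ and functions $\varphi$ with Lipschitz constant 1.

Ordinary controls are identified with Dirac valued relaxed controls, and an $\mathbb R^k$ valued control $v$ with $(v,0)$. For ordinary controls, $d(u,u')\le\|u-u'\|_1$.

We use the following standard facts [15], [16], [17]. The set $S$ is compact for convergence in the sense of control measures (i.s.c.m.). The terminal state $x(1)$ is continuous on $S$. The ordinary controls in $S_k$ are dense in $S_k$. By compactness and the Arzelà–Ascoli theorem, convergence i.s.c.m. is convergence in the metric $d$. Accumulation points and open sets will refer to $d$ unless we say otherwise. An open subset of $G$ is then also open in $G$ for the $L_2$ norm.

## 3. A Class of Descent Algorithms

Our results depend on only three properties of an algorithm. The second is a version of the descent condition of [1], with $\theta$ in place of the norm of the gradient. If an algorithm stops, we repeat its last control indefinitely.

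**Definition 3:** Let $c\in(0,1]$. For a sequence $\{u_i\}\subset G$ put $\Delta_i\triangleq J(u_i)-J(u_{i+1})$. It is a *$c$-descent sequence* if

(i) $u_i$ is joined to $u_{i+1}$ by an $L_1$-continuous arc in $G$, of $L_1$ length $\ell_i\le1/c$, on which $J\le J(u_i)+\Delta_i/c$;

(ii) $\Delta_i\ge c\,\ell_i\min\{|\theta(u_i)|,|\theta(u_{i+1})|\}$;

(iii) $\liminf|\theta(u_i)|=0$.

**Algorithm 1** (Mayne and Polak [10]; see [16, Sec. 4]): At $u=u_i$, choose $\check u\in G$ minimizing $H_u(t,\cdot)$ for almost all $t$. The rule in [10] supplies nested sets $I_\alpha\subset T$ of measure $\alpha\in[0,1]$. Let $u^\alpha$ equal $\check u$ on $I_\alpha$ and $u$ elsewhere. Set $u_{i+1}=u^{\alpha_i}$, where $\alpha_i$ is the largest number in $[0,1]$ such that

$$J(u^\alpha)-J(u)\le\alpha\theta(u)/2\qquad\text{for all }\alpha\in[0,\alpha_i].\tag{6}$$

**Algorithm 2** (conditional gradient): At $u=u_i$, choose $\check u$ attaining the maximum in (4), and let $u^\alpha=u+\alpha(\check u-u)$. Set $u_{i+1}=u^{\alpha_i}$, where $\alpha_i=\min\{1,\ g(u)/(\Lambda(\operatorname{diam}U)^2)\}$.

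**Algorithm 3** (the prototype of [2]): Fix $c',C'>0$, and let $N_G$ denote the normal cone of $G$ in $L_2$. Choose any $u_{i+1}\in G$ with

$$\Delta_i\ge c'\|u_{i+1}-u_i\|^2,\qquad \operatorname{dist}\big(-\nabla J(u_{i+1}),N_G(u_{i+1})\big)\le C'\|u_{i+1}-u_i\|.\tag{7}$$

Algorithm 3 includes gradient projection, with a fixed step at most $1/\Lambda$ or with Armijo steps, as well as the proximal point method.

**Lemma 1:** On a polynomial problem, each of Algorithms 1, 2 and 3 constructs $c$-descent sequences. The constant $c$ depends only on $m$ and, for Algorithm 3, on $c',C',\Lambda$.

**Proof:** For Algorithm 2, the Lipschitz bound gives $J(u^\alpha)-J(u)\le-\alpha g(u)/2$ for $\alpha\le\alpha_i$, so (6) holds by (4). For both Algorithms 1 and 2, the arc $\alpha\mapsto u^\alpha$, $\alpha\le\alpha_i$, has length at most $\alpha_i\operatorname{diam}U$. Thus (6) gives (i) and (ii) with $c=1/(2\operatorname{diam}U)$.

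Since $J$ is bounded, $\Delta_i\to0$. For Algorithm 2 this gives $g(u_i)\to0$. For Algorithm 1, $\Delta_i$ is at least a constant multiple of $\theta(u_i)^2$ ([10]; [16, Lemma 3]). In both cases (iii) follows.

For Algorithm 3 take the line segment, so that $\ell_i\le\|u_{i+1}-u_i\|\le\operatorname{diam}U$. On this segment $J\le J(u_i)+\Lambda\|u_{i+1}-u_i\|^2/8$, which gives (i). By (4) and (7),

$$|\theta(u_{i+1})|\le C'(\operatorname{diam}U)\,\|u_{i+1}-u_i\|.$$

Together with the first inequality in (7), this gives (ii) and (iii). ∎

## 4. A Trapping Theorem

We first describe the curves of controls which an algorithm can be made to follow. For a control $w$ write $\bar w(t)\triangleq\int_0^tw$.

**Definition 4:** Let $b$ be a positive integer. A *guide of order $b$* is an $\mathbb R^n$ valued expression

$$R(r,w)(t)=\Pi(t,r)\,w(t)-\Psi\big(t,r,\bar w(t),\bar w(1),p\big).\tag{8}$$

Here $p$ is a vector parameter, $\Pi$ and $\Psi$ are polynomials with rational coefficients, and $\Pi$ is a diagonal matrix whose diagonal entries lie in $[r^b,2]$ for $t\in T$, $r\in(0,1]$.

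**Definition 5:** Fix $p$. A family $\{w_r\}$, $0<r\le r_*$, of controls with values in $[-1,1]^n$ is a *track* of the guide if $R(r,w_r)=0$ and, for every control $w$ with values in $[-2,2]^n$,

$$\|R(r,w)\|\le r^{2b}\quad\Longrightarrow\quad\|w-w_r\|\le r^{-b}\|R(r,w)\|.\tag{9}$$

With a guide we associate the following problem. Let

$$N\triangleq2b+2,\qquad a\triangleq20N,\qquad m\triangleq n+3 .$$

Write $u=(w,\rho,\omega)$, where $\rho$ is real and $\omega$ takes values in $\mathbb R^2=\mathbb C$. Define

$$r=r(u)\triangleq\int_0^1\rho\,dt,\qquad \chi(t)\triangleq\int_0^t\bar\omega,\qquad B(t)\triangleq r^N\dot\chi(t)-\iota\chi(t)-r^{N+1}t,$$

and

$$J(u)\triangleq r^a+E(u),\qquad E(u)\triangleq\|R(r,w)\|^2+\|\rho-r\|^2+\|B\|^2+\|r^{2N}\dot B\|^2 .\tag{10}$$

Since $a$ is even, $J\ge0$. If $\{w_r\}$ is a track, then $E$ vanishes at the controls

$$\hat u_r(t)\triangleq\big(w_r(t),\ r,\ re^{\iota t/r^N}\big).\tag{11}$$

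These form the floor of the valley. The term $r^a$ makes the floor slope towards $r=0$, and the last component of (11) makes it very long.

To see that (10) is a polynomial problem, put $X=(\bar u,\chi)$. Then $E$ is the integral of a polynomial in $(t,X(t),u(t),X(1),p)$. Expanding in monomials of $(X(1),p)$ gives

$$E=\sum_\nu (X(1),p)^\nu\int_0^1\Phi_\nu(t,X(t),u(t))\,dt .$$

Take as states the constant $p$, the vector $X$ and the indefinite integrals of the $\Phi_\nu$, with initial state $\xi=(p,0,0)$. Then (i) and (ii) of Definition 1 hold.

The multiplier of the integral of $\Phi_\nu$ is the constant $(X(1),p)^\nu$. Therefore $H_u(t,e)$ is the sum of an affine function of $e$ and $|Ae|^2$, where

$$A\triangleq\operatorname{diag}\big(\Pi(t,r),\,1,\,r^{3N},\,r^{3N}\big).$$

This proves (iii). It also shows that, whenever $u$ and $u+\delta$ are in $G$,

$$\theta(u)\le\alpha\langle\nabla J(u),\delta\rangle+\alpha^2\|A\delta\|^2\qquad\text{for all }\alpha\in[0,1].\tag{12}$$

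For the rest of this section we fix $p$ and a track. The letter $C$ denotes constants depending only on the guide and on a bound for $|p|$.

**Lemma 2:** There exists $r_1\in(0,\min\{r_*,1/10\}]$ such that every $u$ in

$$W\triangleq\{u\in G:\ 0<r<r_1,\ E(u)<r^{a-1}\}$$

satisfies

(a) $\|u-\hat u_r\|\le r^2$;

(b) $|\theta(u)|\ge r^{2b}E(u)/56$;

(c) $u-\gamma\nabla J(u)\in G$ for all $\gamma\in[0,1/8]$.

**Proof:** Put $\delta=\hat u_r-u$. We have $E^{1/2}<r^{10N-1/2}\le r^{2b}$, so (9) gives $\|w-w_r\|\le r^{-b}E^{1/2}$. Also $\|\rho-r\|\le E^{1/2}$.

Let $\psi$ be the double integral of $\omega-re^{\iota t/r^N}$. Then $r^N\dot\psi-\iota\psi=B$ and $\psi(0)=0$. Since the homogeneous equation preserves the modulus, we obtain in turn

$$\|\psi\|_\infty\le r^{-N}\|B\|,\qquad\|\dot\psi\|\le2r^{-2N}\|B\|,\qquad r^{3N}\|\ddot\psi\|\le r^{2N}\|\dot B\|+2\|B\|\le3E^{1/2}.$$

Consequently

$$\|\delta\|\le5r^{-3N}E^{1/2}\le5r^{7N-1/2},\qquad\|A\delta\|^2\le14\,r^{-2b}E .\tag{13}$$

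This gives (a) for small $r_1$.

Let $\mathcal R(u)$ be the vector of the four residuals in (10), so that $E=\|\mathcal R\|^2$. The number $r$ is constant on the segment from $u$ to $\hat u_r$. On this segment the last three residuals are affine, and the first order Taylor remainder of $R$ is at most $C\|w-w_r\|^2$. Since $\mathcal R(\hat u_r)=0$, it follows that $\|\mathcal R(u)+\mathcal R'(u)\delta\|\le Cr^{-2b}E$. Hence, for small $r_1$,

$$\langle\nabla J(u),\delta\rangle=2\langle\mathcal R(u),\mathcal R'(u)\delta\rangle\le-2E+Cr^{-2b}E^{3/2}\le-E .$$

Now (b) follows from (12) and (13) with $\alpha=r^{2b}/28$.

For (c), note that $\mathcal R'(u)$ is multiplication by $A$ (with zero rows added for $B$) plus an operator of norm at most $C$ from $L_1$ to $L_\infty$. The adjoint of that operator has the same bound. Moreover, $\mathcal R(u)=\mathcal R(u)-\mathcal R(\hat u_r)$ differs from $A(u-\hat u_r)$ by at most $C\|\delta\|_1$ in $L_\infty$. Therefore

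$$\nabla J(u)=2A^2(u-\hat u_r)+e,\qquad\|e\|_\infty\le C(r^{a-1}+E^{1/2}+\|\delta\|)\le Cr^{7N-1/2}.$$

The diagonal entries of $A$ lie in $[r^{3N},2]$, so $\|A^{-2}e\|_\infty\le1$ for small $r_1$. Thus each component of

$$u-\gamma\nabla J(u)=(I-2\gamma A^2)\,u+2\gamma A^2\big(\hat u_r-\tfrac12A^{-2}e\big)$$

is a convex combination of two numbers in $[-2,2]$. ∎

**Lemma 3:** Let an $L_1$-continuous arc in $W$ join $u$ to $u'$, and let $r(u),r(u')\ge\underline r>0$. Then its $L_1$ length is at least

$$\tfrac14\,\underline r\,\big(|r(u)^{-N}-r(u')^{-N}|-1\big).$$

**Proof:** Suppose that two points of $W$ have parameters $r>r'$ with $r'^{-N}-r^{-N}=1$. By Lemma 2(a), their $L_1$ distance is at least

$$\int_0^1|re^{-\iota t}-r'|\,dt-2r^2\ \ge\ r\int_0^1\sin t\,dt-\frac r5\ \ge\ \frac r4 .$$

Now choose successive points on the arc at which $r^{-N}$ advances by 1 from $r(u)^{-N}$ towards $r(u')^{-N}$, and add their distances. At all these points $r\ge\underline r$. ∎

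**Theorem 1:** For every $c\in(0,1]$ there exists $r_0>0$ with the following property. The set

$$V\triangleq\{u\in G:\ 0<r<r_0,\ E(u)<r^a\}\tag{14}$$

is nonempty and open. Every $c$-descent sequence with $u_0\in V$ remains in $W$ and, with $\varrho_i\triangleq r(u_i)$, satisfies

$$J(u_i)\to0,\qquad \varrho_i\to0,\qquad|\varrho_{i+1}-\varrho_i|\le \varrho_i^2,\qquad\|u_i-\hat u_{\varrho_i}\|\le \varrho_i^2 .\tag{15}$$

The number $r_0$ depends only on the guide, on $c$, on $r_*$ and on a bound for $|p|$.

**Proof:** The set $V$ contains $\hat u_r$ for $r<r_0$. It is open because it is defined by strict inequalities on $x(1)$. We take $r_0<r_1/4$ and reduce it finitely many times below. Since the costs do not increase, $\varrho_i^a\le J(u_0)<2r_0^a$, and so $|\varrho_i|\le2r_0$ for all $i$.

*A single step.* Suppose that

$$\varrho_i>0,\qquad J(u_i)\le4\varrho_i^a .\tag{16}$$

As $\Delta_i\le J(u_i)$, we have $J\le8\varrho_i^a/c$ on the arc from $u_i$ to $u_{i+1}$. As long as $r$ stays in $[\varrho_i/2,2\varrho_i]$ along this arc, we get $E\le 2^{a+3}r^a/c<r^{a-1}$, so the arc stays in $W$. Lemma 3 then gives

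$$|r^{-N}-\varrho_i^{-N}|\le1+8\ell_i/\varrho_i\le9/(c\varrho_i).$$

By the mean value theorem, and because $N\ge4$,

$$|r-\varrho_i|\le C\varrho_i^N/c\le\varrho_i^2 .$$

Hence $r$ never reaches the ends of $[\varrho_i/2,2\varrho_i]$. We conclude that (16) implies that the whole arc lies in $W$ and that $|\varrho_{i+1}-\varrho_i|\le\varrho_i^2$.

*Persistence of (16).* Condition (16) holds for $i=0$. Suppose that it holds for all $i\le j$ and fails for $j+1$. Since $\varrho_{j+1}>0$, this means that $J(u_{j+1})>4\varrho_{j+1}^a$.

Let $q\le j$ be the last index with $J(u_q)\le2\varrho_q^a$, and put $\bar r=\varrho_{q+1}$. Then

$$J(u_{q+1})\le2\varrho_q^a\le3\bar r^a,\qquad E(u_i)>\varrho_i^a\quad\text{for }q<i\le j+1.\tag{17}$$

It follows that $4\varrho_{j+1}^a<3\bar r^a$, that is, $\varrho_{j+1}<\kappa\bar r$ with $\kappa=(3/4)^{1/a}$. Let $q'\le j+1$ be the first index after $q+1$ with $\varrho_{q'}<\kappa\bar r$. Then $\varrho_i\ge\kappa\bar r/2$ for $q+1\le i\le q'$.

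By (17) and Lemma 2(b), $|\theta(u_i)|\ge\bar r^{\,a+2b}/C$ for these $i$. By Lemma 3, the arcs leading from $u_{q+1}$ to $u_{q'}$ have total length at least

$$\tfrac18\kappa\bar r\big((\kappa^{-N}-1)\bar r^{-N}-1\big)\ge\bar r^{\,1-N}/C .$$

Summing (ii) of Definition 3, we find

$$3\bar r^a\ \ge\ \sum_{i=q+1}^{q'-1}\Delta_i\ \ge\ \frac cC\,\bar r^{\,a+2b+1-N}=\frac cC\,\bar r^{\,a-1}.$$

This is impossible for small $r_0$. Thus (16) holds for every $i$. The sequence remains in $W$, and the last two assertions of (15) follow.

*Descent to $r=0$.* We have $\varrho_i^a\le J(u_i)\le4\varrho_i^a$. If $\lim J(u_i)>0$, then $\varrho_i\ge\underline r$ for some $\underline r>0$. Take a subsequence on which $\theta(u_i)\to0$. By Lemma 2(b), $E(u_i)\to0$ on it.

Let $\delta_i$ be the increment which changes the component $\rho$ of $u_i$ to the constant $-2$. Then $\|A\delta_i\|^2\le16$. Since $\|\nabla E\|\le CE^{1/2}$,

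$$\langle\nabla J(u_i),\delta_i\rangle\le-2a\,\underline r^{\,a-1}+CE(u_i)^{1/2}.$$

By (12), $\theta(u_i)$ stays away from zero along the subsequence, which is a contradiction. Hence $J(u_i)\to0$ and $\varrho_i\to0$. ∎

**Remark 1:** Consider gradient projection started in $V$, with a fixed step at most $\min\{1/8,1/\Lambda\}$, or with Armijo steps whose first trial value is at most $1/8$. By Theorem 1 and Lemma 2(c), the projection never acts. The iterates are therefore those of the ordinary gradient method for the problem with $U=\mathbb R^m$. All the results below hold for that method too, and its iterates are uniformly bounded.

## 5. Tracking the Solutions of a Differential Equation

We next construct a guide whose tracks run through a solution of a given polynomial differential equation. The solution may grow rapidly, so we begin by slowing it down.

**Lemma 4:** Let $P$ be a polynomial vector field with rational coefficients, on a space of dimension at least $l$. There exist another such field $F$ and an integer $L$ with the following property. For every solution $y$ of $y'=P(y)$ on $[0,\infty)$ there is a solution $Z$ of $Z'=F(Z)$ on $[0,\infty)$ such that

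(i) $[Z(s)]_l=[y(\tau(s))]_l$, where $\tau(0)=0$, $0<\tau'\le1$ and $\tau(s)\to\infty$;

(ii) $F$ and its derivative are bounded by $L$ within distance 1 of the orbit of $Z$;

(iii) $|Z(0)|\le1+|[y(0)]_l|$, and $Z(0)$ is a fixed rational function of $y(0)$ with rational coefficients.

**Proof:** Put $\zeta_0=1/(1+|y|^2)$ and $\zeta=\zeta_0y$, so that $|(\zeta,\zeta_0)|\le1$. Choose an integer $q\ge\max\{1,\deg P\}$ and change time by $d\tau/ds=\zeta_0^q$. Then $\tau(s)\to\infty$, because $\zeta_0$ is bounded below on bounded intervals of $\tau$.

The function $\tilde P(\zeta,\zeta_0)=\zeta_0^qP(\zeta/\zeta_0)$ is a polynomial, and

$$\frac{dy}{ds}=\tilde P,\qquad\frac{d\zeta}{ds}=\zeta_0\tilde P-2(\zeta\cdot\tilde P)\zeta,\qquad\frac{d\zeta_0}{ds}=-2(\zeta\cdot\tilde P)\zeta_0 .$$

Take $Z=([y]_l,\zeta,\zeta_0)$. The right hand sides depend only on $(\zeta,\zeta_0)$, which gives (ii). ∎

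Let $D\ge\max\{2,\deg F\}$ be an integer, and let $p=Z(0)$. For a control block $w^1$ define

$$z(t)\triangleq p+\frac{\bar w^1(t)}{r^2},\qquad R^1\triangleq r^{2D}\big[(t+r)\,w^1(t)-r^2F(z(t))\big].\tag{18}$$

The factor $r^{2D}$ clears all denominators, so $R^1$ has the form (8). It vanishes for $w^1=w_r^1\triangleq r^2\dot z_r$, where

$$z_r(t)\triangleq Z\big(\log(1+t/r)\big).$$

Note that $|w^1_r|\le Lr$, and that $z_r(1)=Z(s(r))$ with $s(r)\triangleq\log(1+1/r)$.

**Lemma 5:** Let $\beta\triangleq L+2D+4$. For all $r$ below a positive bound depending only on $L$ and $D$, the inequality $\|R^1\|<r^\beta$ implies

$$\|z-z_r\|_\infty\le r^{-\beta}\|R^1\|,\qquad\|w^1-w^1_r\|\le r^{-\beta}\|R^1\|.\tag{19}$$

**Proof:** We have $(t+r)\dot z=F(z)+r^{-2D-2}R^1$ and $z(0)=z_r(0)$. As long as $|z-z_r|\le1$, Gronwall's inequality gives

$$|z-z_r|\le(1+1/r)^L\,r^{-2D-3}\|R^1\|\le r^{-\beta}\|R^1\|<1 .$$

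The estimate therefore holds on all of $T$. The second bound follows from

$$\|w^1-w_r^1\|\le r^{-2D-1}\|R^1\|+Lr\|z-z_r\|_\infty .\qquad∎$$

We record a consequence of (15). It gives $\varrho_{i+1}/\varrho_i\to1$ and $1/\varrho_{i+1}\le1/\varrho_i+2$. Hence the numbers $s_i\triangleq s(\varrho_i)$ satisfy

$$s_i\to\infty,\qquad s_{i+1}-s_i\to0,\qquad s_i=O(\log i).\tag{20}$$

**Theorem 2:** Let $P$ be a polynomial vector field with rational coefficients, on a space of dimension at least $k$. There exists a polynomial problem with the following property. Let $y$ solve $y'=P(y)$ on $[0,\infty)$, with $[y]_k$ taking values in $[-1,1]^k$. Then there is an initial state, and for each $c$ a nonempty open set $V\subset G$, such that every $c$-descent sequence starting in $V$ is relatively compact in $L_2$. Its accumulation points are exactly the constant controls $(e,0)$, where $e$ is a limit point of $[y(\tau)]_k$ as $\tau\to\infty$.

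**Proof:** Apply Lemma 4 with $l=k$. Let $w=(v,w^1)$, and let the guide consist of $r^{2D}(v(t)-[z(1)]_k)$ and $R^1$. Let $v_r$ be the constant control $[Z(s(r))]_k$, and put $w_r=(v_r,w_r^1)$.

When $\|R\|<r^\beta$, Lemma 5 gives $\|w-w_r\|\le3r^{-\beta}\|R\|$. Thus $\{w_r\}$ is a track for $b=\beta+1$, with $r_*$ independent of $y$. By Theorem 1,

$$\big\|u_i-([Z(s_i)]_k,0)\big\|\to0 .$$

Since $Z$ is Lipschitz, (20) shows that the points $[Z(s_i)]_k$ have the same limit points as the curve $[Z(s)]_k$, and hence as $[y(\tau)]_k$. ∎

For example, the accumulation set of the gradient method can be a limit cycle, or a scaled copy of the limit set of any orbit of the Lorenz system.

**Theorem 3:** There exist a polynomial problem and a nonrecursive set $\Sigma\subset\mathbb N$ with the following property. For each $c$ there is a computable sequence of pairs $(\xi_\nu,u^\nu)$, where the $\xi_\nu$ are rational initial states in a bounded set independent of $c$, and the $u^\nu\in G$ are step functions with rational values and breakpoints, such that:

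(i) if $\nu\notin\Sigma$, every $c$-descent sequence for $\xi_\nu$ starting at $u^\nu$ converges in $L_2$;

(ii) if $\nu\in\Sigma$, no such sequence converges, even i.s.c.m.

In particular, convergence of Algorithm 1, of Algorithm 2, or of gradient projection with a sufficiently small fixed step is undecidable.

**Proof:** Apply Theorem 2, with $k=1$, to the field $P$ and the solutions $y_\nu$ of Lemma B1 in Appendix B. By Lemma 4(iii), the initial states are rational, bounded and computable from $\nu$. The number $r_0$ in Theorem 1 may therefore be chosen rational and independent of $\nu$.

For a rational step function, $r$ and $E$ are rational numbers which can be computed exactly. Enumerate such functions until one in the set (14) is found, and call it $u^\nu$. The search ends because that set is nonempty and open. Assertions (i) and (ii) follow from Theorem 2. By Lemma 1, for each of the algorithms named, one value of $c$ serves for all $\nu$. ∎

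## 6. A Universal Problem

So far the limiting controls have been constant in time. To obtain arbitrary relaxed controls, we use part of $z(1)$ as the initial value of a second differential equation, which generates the control. Both equations come from the following result. It is proved in [5] for $l=1$, and the general case follows by taking $l$ copies.

**Theorem 4** (Bournez and Pouly [5]): For every $l$ there is a polynomial vector field $P_l$ with rational coefficients such that, for all continuous functions $\varphi:[0,\infty)\to\mathbb R^l$ and $\varepsilon:[0,\infty)\to(0,\infty)$, some solution of $y'=P_l(y)$ exists on $[0,\infty)$ and satisfies $|[y(\tau)]_l-\varphi(\tau)|\le\varepsilon(\tau)$ for all $\tau\ge0$.

**Definition 6:** For $Y=(y^1,y^2,\mu_1,\mu_2,\mu)$, let $\dot Y=P^*(Y)$ denote the system

$$\dot y^1=\mu_1P_k(y^1),\qquad\dot y^2=\mu_2P_k(y^2),\qquad\dot\mu_1=\dot\mu_2=\dot\mu=0,\tag{21}$$

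with output $Q(Y)\triangleq(1-\mu)[y^1]_k+\mu[y^2]_k$. Let $l$ be the dimension of $Y$. Let $\Omega\subset\mathbb R^l$ be the open set of initial values $\eta$ whose solution $Y^\eta$ exists on $T$, and put $v^\eta(t)\triangleq Q(Y^\eta(t))$.

With two copies of $P_k$, one can be reloaded while the other supplies the output.

**Lemma 6:** For every continuous path $\Gamma:[0,\infty)\to S_k$ there is a continuous path $\eta:[0,\infty)\to\Omega$ such that, for all $\sigma\ge0$,

$$v^{\eta(\sigma)}(T)\subset(-1,1)^k,\qquad d\big(v^{\eta(\sigma)},\Gamma(\sigma)\big)<e^{-\sigma}.\tag{22}$$

**Proof:** Two ordinary controls $v,v'$ are joined by the $L_1$-continuous path of controls equal to $v'$ on $[0,\alpha]$ and to $v$ on $(\alpha,1]$. By (5), this path stays within distance $d(v,v')$ of $v$. Take a sufficiently fine, locally finite partition of $[0,\infty)$. Approximate $\Gamma$ at its points by ordinary controls in $S_k$, and join consecutive ones in this way. We obtain an $L_1$-continuous path $\tilde v$ of ordinary controls in $S_k$ with $d(\tilde v(\sigma),\Gamma(\sigma))<e^{-\sigma}/2$.

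By Theorem 4, the functions $[y]_k$, where $y$ solves $\dot y=P_k(y)$ on $T$ and $[y]_k$ takes values in $(-1,1)^k$, are $L_1$-dense among the ordinary controls in $S_k$. We can therefore find a finer partition, with cells $K_0,K_1,\dots$, and solutions $y_0,y_1,\dots$ of this kind, such that for $\sigma\in K_j$ both $[y_j]_k$ and $[y_{j+1}]_k$ are within $e^{-\sigma}/2$ of $\tilde v(\sigma)$ in $L_1$. The same is then true of their convex combinations.

Start with $\mu_1=\mu_2=1$, $\mu=0$ and both copies at $y_0(0)$. Inductively, at the beginning of $K_j$ we have $\mu_1=\mu_2=1$, and one copy carries $y_j$ and has weight 1 in the output.

On the first half of $K_j$, lower the speed $\mu_1$ or $\mu_2$ of the other copy to 0, move its initial value to $y_{j+1}(0)$, and raise its speed back to 1. The solution exists on $T$ throughout, and the output does not change. On the second half of $K_j$, move $\mu$ to the other end of $[0,1]$. The resulting path satisfies (22). ∎

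We can now prove that the iterates can be made to follow any continuous path of relaxed controls.

**Theorem 5:** For every $k$ there exists a polynomial problem with the following property. For every continuous path $\Gamma:[0,\infty)\to S_k$ there is an initial state, and for each $c$ a nonempty open set $V\subset G$, such that every $c$-descent sequence $u_i=(v_i,u_i')$ starting in $V$, where $v_i=[u_i]_k$, satisfies

$$J(u_i)\to\inf J=0,\qquad\|u_i'\|\to0,\qquad d\big(v_i,\Gamma(\sigma_i)\big)\le2e^{-\sigma_i},\tag{23}$$

for some numbers $\sigma_i\to\infty$ with $\sigma_{i+1}-\sigma_i\to0$ and $\sigma_i=O(\log i)$.

**Proof:** *The guide.* Apply Lemma 4 to $P_l$, with $l$ as in Definition 6, to obtain $F$ and $L$. Choose an integer $D\ge\max\{2,\deg F,\deg P^*\}$. Let $w=(v,w^1,w^2)$, let $z$ and $R^1$ be given by (18), and put

$$Y(t)\triangleq[z(1)]_l+\frac{\bar w^2(t)}r,$$

$$R^0\triangleq r^{2D}\big[v(t)-Q(Y(t))\big],\qquad R^2\triangleq r^{2D}\big[w^2(t)-rP^*(Y(t))\big].$$

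Then $R=(R^0,R^1,R^2)$ is a guide of order $b=\beta+2$. Our problem is the associated problem (10). It depends only on $k$.

*The initial state.* Given $\Gamma$, let $\eta(\cdot)$ be the path of Lemma 6. By continuous dependence on initial values, there is a continuous function $\varepsilon(\sigma)>0$ such that every $\eta'$ with $|\eta'-\eta(\sigma)|\le\varepsilon(\sigma)$ lies in $\Omega$, satisfies (22) in place of $\eta(\sigma)$, and has $\|Y^{\eta'}-Y^{\eta(\sigma)}\|_\infty\le1$.

Let $M(\sigma)$ be a nondecreasing function which bounds $P^*$, and the derivatives of $P^*$ and $Q$, within distance 2 of $Y^{\eta(\sigma)}(T)$. Choose an increasing unbounded function $\phi$, with $\phi(0)=0$ and Lipschitz constant at most 1, which grows so slowly that $M(\phi(\tau))\le\tau/4$ for large $\tau$.

By Theorem 4, some solution of $y'=P_l(y)$ satisfies

$$|[y(\tau)]_l-\eta(\phi(\tau))|\le\varepsilon(\phi(\tau))\qquad\text{for all }\tau\ge0.$$

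Let $Z$ and $\tau(s)$ correspond to it by Lemma 4, and take $p=Z(0)$.

*The track.* Put

$$\sigma(r)=\phi(\tau(s(r))),\qquad\eta_r=[Z(s(r))]_l,\qquad Y_r=Y^{\eta_r},\qquad M_r=M(\sigma(r)).$$

Then $|\eta_r-\eta(\sigma(r))|\le\varepsilon(\sigma(r))$. For small $r$ we have $M_r\le s(r)/4$, and hence

$$M_r\le e^{M_r}\le r^{-1/2}.\tag{24}$$

Define $w_r=(v^{\eta_r},w^1_r,w^2_r)$ with $w_r^2=rP^*(Y_r)$. Then $R(r,w_r)=0$, $|w_r^1|\le Lr$ and $|w_r^2|\le r^{1/2}$. So $w_r$ takes values in $[-1,1]^n$ for small $r$.

To verify (9), let $\|R(r,w)\|\le r^{2b}$. By Lemma 5, $|Y(0)-\eta_r|\le r^{-\beta}\|R\|$. Moreover, $\dot Y=P^*(Y)+r^{-2D-1}R^2$. As long as $|Y-Y_r|\le1$, Gronwall's inequality and (24) give

$$|Y-Y_r|\le e^{M_r}\big(r^{-\beta}+r^{-2D-1}\big)\|R\|\le2r^{-\beta-1/2}\|R\|<1 .$$

This therefore holds on all of $T$. It follows that each of $\|v-v^{\eta_r}\|$ and $\|w^2-w_r^2\|$ is at most

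$$r^{-2D}\|R\|+M_r\|Y-Y_r\|_\infty\le3r^{-\beta-1}\|R\|.$$

With (19), we get $\|w-w_r\|\le7r^{-\beta-1}\|R\|\le r^{-b}\|R\|$ for small $r$. Thus $\{w_r\}$ is a track.

*The iterates.* Apply Theorem 1, and put $\sigma_i=\sigma(\varrho_i)$. The stated properties of $\sigma_i$ follow from (20), because $\phi\circ\tau$ is increasing, unbounded, zero at 0, and has Lipschitz constant at most 1.

All components of $\hat u_r$ other than the first $k$ tend to zero uniformly as $r\to0$, so $\|u_i'\|\to0$. Finally, (15) and (22) give $d(v_i,\Gamma(\sigma_i))\le\varrho_i^2+e^{-\sigma_i}$, and $\varrho_i^2\le e^{-s_i}\le e^{-\sigma_i}$. ∎

**Corollary 1:** Consider the problem of Theorem 5, and let $K\subset S_k$ be nonempty, compact and connected. There is an initial state, and for each $c$ a nonempty open set $V\subset G$, such that every $c$-descent sequence starting in $V$ has exactly $K$ as its set of accumulation points.

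**Proof:** Fix a point of $K$. Since $K$ is compact and connected, for each $j\ge1$ there is a finite chain in $K$, beginning and ending at that point, which has steps shorter than $1/j$ and comes within $1/j$ of every point of $K$.

Concatenate these chains, and join consecutive points by segments in the convex set $S_k$, each traversed in unit time. By (5), the resulting path $\Gamma$ has Lipschitz constant at most 1, and its limit set is $K$. Since $\sigma_i\to\infty$ and $\sigma_{i+1}-\sigma_i\to0$, the sequence $\Gamma(\sigma_i)$ has the same limit set. Now apply (23). ∎

Conversely, Algorithms 2 and 3 satisfy $\|u_{i+1}-u_i\|\to0$. As $S$ is a compact metric space, their accumulation sets are always nonempty, compact and connected. For these algorithms, Corollary 1 therefore determines all the subsets of $S_k$ which can occur.

Two cases deserve mention. If $K$ consists of one relaxed control which is not ordinary, the iterates converge i.s.c.m. and have no $L_2$ accumulation point. If $K=S_k$, they return arbitrarily close to every relaxed control in $S_k$.

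**Corollary 2:** Consider the same problem, and let $\epsilon_i\to0$ be positive numbers. There is an initial state, and for each $c$ a nonempty open set $V\subset G$, such that every $c$-descent sequence starting in $V$ converges to 0 in $L_2$, with $\|u_i\|\ge\epsilon_i$ for all large $i$.

**Proof:** Choose a continuous nonincreasing function $\varphi:[0,\infty)\to(0,1]$ tending to 0, with $\varphi(\sigma)\ge1/(1+\sigma)$, and with $\varphi(i)\ge2\epsilon_i$ for large $i$. Let $\Gamma(\sigma)$ be the constant control $(\varphi(\sigma),0,\dots,0)$.

By (5), $d(v,0)=\|v\|_1$ for every ordinary control $v$. Hence (23) gives

$$\big|\,\|v_i\|_1-\varphi(\sigma_i)\big|\le2e^{-\sigma_i}.$$

Thus $u_i\to0$ in $L_1$, and so in $L_2$. For large $i$ we have $\sigma_i\le i$, and therefore $\|u_i\|\ge\varphi(\sigma_i)/2\ge\varphi(i)/2\ge\epsilon_i$. ∎

## Conclusion

In nonlinear programming, polynomial data turn an accumulation point theorem for gradient type methods into a convergence theorem. In optimal control they do not. A single polynomial problem produces every compact connected subset of $S_k$ as an accumulation set, on an open set of starting controls, while the cost decreases to its global minimum. The restriction to accumulation points in the theory of [16] is therefore forced by the algorithms themselves.

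The effect belongs to the function space. On step functions over a fixed grid, our costs are polynomials on a cube, and Algorithm 3 converges by [2]. A convergence theorem for the undiscretized algorithms needs a hypothesis beyond analyticity of the data, such as the nondegeneracy supplied by the control penalty in [13].

## APPENDIX A: Problems Linear in the State

Every polynomial problem can be rewritten so that it satisfies the global growth and Lipschitz assumptions of [10], [16].

**Theorem A1:** A polynomial problem can be written as $\dot{\mathbf x}=\mathbf A(u)\mathbf x$ with a linear terminal cost, where $\mathbf A$ is a matrix of rational polynomials and $\mathbf x(0)$ is a polynomial function of $\xi$. This changes neither $J$ nor the differences $H_u(t,e)-H_u(t,e')$. For the problems (10), $\mathbf A$ has degree at most two.

**Proof:** Give $t$ weight 1 and $u$ weight 0. Using (ii) of Definition 1, give each $x_j$ in turn a positive weight larger than the weighted degree of $f_j$. Let $\mathbf x$ list the monomials in $(t,x)$ whose weight does not exceed the weighted degree of $h$.

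The time derivative of such a monomial is a combination of monomials of lower weight. Its coefficients are polynomials in $u$, of degree no higher than the degree of $f$ in $u$. Also, $h$ is linear in $\mathbf x$. This gives the required form, with the same functional $J$.

For almost all $t$, the difference $H_u(t,e)-H_u(t,u(t))$ is the derivative of $J$ under a needle variation at $t$ with value $e$. It is therefore determined by $J$. ∎

## APPENDIX B: A Differential Equation with Undecidable Convergence

The following construction adapts Richardson's method [12] of detecting integer points with sine functions.

**Lemma B1:** There exist a polynomial vector field $P$ with integer coefficients, a nonrecursive set $\Sigma\subset\mathbb N$, and solutions $y_\nu$ of $y'=P(y)$ on $[0,\infty)$, $\nu\in\mathbb N$, with the following properties. The initial value $y_\nu(0)$ is an integer vector computable from $\nu$. The first component of $y_\nu$ takes values in $[-1,1]$, and it converges if and only if $\nu\notin\Sigma$.

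**Proof:** By Matiyasevich's theorem [9], there is an integer polynomial $q(\nu,X_1,\dots,X_n)$ such that the set $\Sigma$ of those $\nu$ for which $q(\nu,\cdot)$ has a zero in $\mathbb Z^n$ is not recursive. Define

$$X_j(\tau)=\tau\sin(e^{j\tau}-1),\qquad\varpi(\tau)=4\arctan(1-e^{-\tau})=\pi+O(e^{-\tau}),$$

$$\psi=q(\nu,X)^2+\sum_{j=1}^n\sin^2(\varpi X_j),$$

$$\Theta'=\exp\big((n+1)\tau-(e^\tau-1)\psi\big),\qquad\Theta(0)=0 .$$

Let $y_\nu$ list $\sin\Theta$ first, followed by

- $\cos\Theta$, $\Theta'$, $\nu$, $\tau$, $e^{\tau}$ and $e^{-\tau}$;
- $\varpi$ and $(1+(1-e^{-\tau})^2)^{-1}$;
- the sines and cosines of $e^{j\tau}-1$ and of $\varpi X_j$, for $j=1,\dots,n$.

By the chain rule, the derivative of each of these functions is a fixed integer polynomial in the functions listed. Their initial values are $0$, $1$ or $\nu$.

Suppose that $\nu\notin\Sigma$. Let $\kappa=1+\deg q$, and let $\tau$ be large. If every $X_j(\tau)$ is within $\tau^{-\kappa}$ of an integer, then $|q(\nu,X)|\ge1/2$, because $|X_j|\le\tau$ and $|q|\ge1$ at integer points. Otherwise $|\sin(\varpi X_j)|\ge\tau^{-\kappa}$ for some $j$. In either case $\psi\ge\tau^{-2\kappa}$. Hence $\Theta'$ is integrable, and $\sin\Theta$ converges.

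Suppose now that $q(\nu,X^*)=0$ with $X^*\in\mathbb Z^n$, and let $i$ be a large integer. Start from $\tau=i$. For $j=1,\dots,n$ in turn, increase $\tau$ by $O(e^{-ji})$ so that $\sin(e^{j\tau}-1)=X_j^*/i$. The later adjustments change $e^{j\tau}$ by only $O(e^{-i})$, and so does a further increase of $\tau$ by at most $e^{-(n+1)i}$.

We thus find an interval of length $e^{-(n+1)i}$ in $[i,i+1]$ on which $X=X^*+O(ie^{-i})$, and hence $\psi=O(i^2e^{-2i})$. On this interval $\Theta'\ge e^{(n+1)i}/2$, so $\Theta$ increases by at least $1/2$. Therefore $\Theta\to\infty$, and $\sin\Theta$ does not converge. ∎
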